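# Parameter-Free Probability Inequalities for Estimating the Mean of a Unimodal Integer Population When Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a population of $N$ integers with unimodal frequencies, and suppose that $N$ is known. For each $u\ge1$ we construct, from the values of $n$ units drawn without replacement, an estimator of the population mean whose error exceeds
$$CN\{\sqrt u\,(1/n-1/N)^{5/6}+u/n\}$$
with probability at most $e^{-u}$. The constant $C$ is absolute, and the range, variance and mode need not be known. For $n\le N/2$ and $\log 20\le u\le n$, no estimator does better, apart from the constant. Thus, for $n\le N/2$ and fixed confidence of at least 95%, the optimal worst-case error has order $Nn^{-5/6}$, whereas that of the sample mean has order $Nn^{-1/2}$. An application to serial numbers is given.

**Keywords:** probability bounds, finite population, discrete unimodality, minimax rate, unbiased estimation

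## 1. Introduction

Serfling (1974) bounded the error of the mean of a sample drawn without replacement in terms of the range of the population. Becnel, Riggs and Young (2013) sought a better parameter-free bound by using the shape of the population. They assumed equispaced support, together with a condition on the conditional variances that was meant to cover many unimodal populations. Behind their work lies a more basic question: how accurately can the mean be determined if we know only that the population is unimodal on a given grid? We answer this question up to constant factors when at most half of the population is sampled.

Take the grid to be the integers, and let $N_x$ be the number of units with value $x$. The size $N=\sum_xN_x$ is known. We observe only the values $X_1,\dots,X_n$ of a simple random sample drawn without replacement, where $1\le n<N$. Put
$$\mu=\frac1N\sum_x xN_x,\qquad \sigma^2=\frac1N\sum_x(x-\mu)^2N_x,\qquad \Delta=\frac1n-\frac1N. \tag{1.1}$$
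If the values lie among $J$ consecutive integers, Serfling's inequality implies
$$P\big[|\bar X-\mu|>J\sqrt{u\Delta}\,\big]\le2e^{-u}. \tag{1.2}$$

Refinements are due to Bardenet and Maillard (2015), Greene and Wellner (2017), and Shekhar and Ramdas (2026), among others. Without shape restrictions, the sample mean has a minimax property (Bickel & Lehmann, 1981). Unimodality cannot improve the order of (1.2), since for the population $\{1,\dots,N\}$ the variance of $\bar X$ is $N(N+1)\Delta/12$.

The order can, however, be improved by changing the estimator. For every $u\ge1$ we find $\hat\mu$ such that, for all unimodal populations,
$$P\big[|\hat\mu-\mu|>CN(\sqrt u\,\Delta^{5/6}+u/n)\big]\le e^{-u}. \tag{1.3}$$
We prove that (1.3) has the best possible order when $n\le N/2$ and $\log20\le u\le n$. We also treat a known bound $J\ge 2$ on the support size. For fixed $u\ge\log20$, large $N$ and $n\le N-N^{4/5}$, the optimal error has order
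$$\min\{J\Delta^{1/2},\,N\Delta^{5/6}\}. \tag{1.4}$$
In this range, the sample mean has optimal order exactly when $J=O(N\Delta^{1/3})$. Our constants are large, and the results concern orders of magnitude.

The following heuristic explains the exponent. Frequencies are whole numbers, so a histogram of height $r$ and width $N/r$ is a staircase with about $r$ steps. Each step can be located to within $rN/n$, which affects the mean by $N/n$. If these errors are independent and unbiased, they total $\sqrt r\,N/n$. The sample mean has error $N/(r\sqrt n)$, and the two balance at $r=n^{1/3}$.

The main difficulty is bias, since steps may cluster in ways that the sample cannot resolve. We remove it with a statistic whose expectation vanishes by Cauchy's theorem.

Several ingredients have precedents:

- Rounding to estimate an integer parameter goes back to Hammersley (1950). Wu and Yang (2018) used the integrality of frequencies in counting distinct elements.
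- Unbiased estimators give fast rates for functionals in boundary models (Baldin & Reiß, 2016; Reiß & Selk, 2017). The exponent $5/6$ occurs there for the area of a convex set.
- Kerov (1993) encoded Young diagrams by rational functions. Polyanskiy, Suresh and Wu (2017) applied complex analysis to estimation from thinned data.
- Our truncation follows the idea of Catoni (2012).

Section 2 defines the class of populations. Section 2.1 constructs and analyzes the estimator, and Section 2.2 contains the main results. Section 3 gives an application, and the Appendix collects standard facts.

## 2. The Set $\mathcal U_{N,J}$

**Definition 2.1** A population is *unimodal* if, for some integer $x^*$, the sequence $N_x$ is nondecreasing for $x\le x^*$ and nonincreasing for $x\ge x^*$. Let $\mathcal U_{N,J}$ be the set of unimodal populations of size $N$ with at most $J$ distinct values, and let $\mathcal U_N=\mathcal U_{N,N}$. Let $\varepsilon^*(N,n,J,u)$ be the infimum of those $\varepsilon$ for which some estimator satisfies $P[|\hat\mu-\mu|>\varepsilon]\le e^{-u}$ throughout $\mathcal U_{N,J}$.

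**Remark 2.2** The nonempty sets $\{x:N_x\ge\ell\}$, $\ell=1,2,\dots$, are nested intervals containing $x^*$. We call them *layers*. Their sizes sum to $N$.

The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.1 Probability Inequalities for $\mathcal U_N$

Fix a sufficiently large absolute constant $K\ge2100$, and then a sufficiently small $c_0>0$. In this subsection $1\le u\le c_0n$. Put
$$\kappa=\frac{16(N-n+u)}n,\quad p=\frac1{1+\kappa},\quad L=u+\log n,\quad M=\Big\lceil N^{1/3}\kappa^{2/3}+\frac{KL}p\Big\rceil .$$
Then
$$\kappa\le\frac{16N}n,\quad \frac1p\le\frac{17N}n,\quad \frac NM\le Np\le n,\quad M\le N,\quad Mp\ge KL,\quad M^3\ge N\kappa^2. \tag{2.1}$$

Until Section 2.2, suppose that each unit is observed independently with probability $p$. The observed counts $Y_x$ are then independent $\mathrm{Bin}(N_x,p)$ variables. Let $Z_x=Y_x/p$, and write $Z(I)$ and $N(I)$ for sums over $x\in I$. The difference $Z(I)-N(I)$ is a sum of $N(I)$ independent copies of a variable $\xi\in\{-1,\kappa\}$ with mean zero and variance $\kappa$.

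Divide the integers into blocks $B_j=\{jM+1,\dots,(j+1)M\}$. Let $\lambda_j=N(B_j)/M$ and $\bar Z_j=Z(B_j)/M$. At most $3n$ blocks are occupied, and $\sum_j\lambda_j=N/M\le n$.

The *window* of $j$ is $B_{j-5}\cup\dots\cup B_{j+5}$, and $B_{j\pm5}$ are its *outer blocks*. Call $j$ *flat* if $N_x$ is constant on its window, and *central* if the window contains $x^*$. There are 11 central indices. On every other window, $N_x$ is monotone.

**Lemma 2.3** *Let $\lambda^*=\max_j\lambda_j$, $D=N/\lambda^*$ and $W_j=\operatorname{dist}(x^*,B_j)+4D$. Then $M\le D\le2N$ and $\lambda_j\operatorname{dist}(x^*,B_j)\le N$. Moreover,*
$$W_j\le9N\ \text{ if }\lambda_j>0,\qquad W_j\lambda_i\le10N\ \text{ if }|i-j|\le5,\qquad \sum_{j\text{ not flat}}W_j\le CN. \tag{2.2}$$

*Proof.* Either the support contains a whole block, or it meets at most two blocks. In both cases $\lambda^*\ge1/2$, while $M\lambda^*\le N$. Every integer between $x^*$ and $B_j$ has frequency at least $\lambda_j$, which gives the distance bound. The first two claims in (2.2) follow, since $W_j\le\operatorname{dist}(x^*,B_i)+9D$ when $|i-j|\le5$.

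Let $\mathcal I$ index the blocks that contain an endpoint of a layer. By Remark 2.2, $\sum_{i\in\mathcal I}\operatorname{dist}(x^*,B_i)\le N$. A layer of level above $\lambda^*$ contains no whole block, so it lies in the three blocks around $x^*$. Hence $|\mathcal I|\le2\lambda^*+3\le8\lambda^*$. Every index that is not flat is within 5 of $\mathcal I$, so the sum in (2.2) is at most $11(N+72D\lambda^*)=803N$. □

We next construct the statistic that removes the bias. Take one block and number its points $1,\dots,M$, in either direction. For $0\le m\le M$ put $t_m=(2m-1)/(2M-1)$, so that $t_0<0$ and $t_M=1$. For a positive integer $\ell$ and a sign $s=\pm1$, define
$$a_m(\zeta)=\frac{1-t_m\zeta}{1-t_{m-1}\zeta},\qquad \hat R(\zeta)=\prod_{m=1}^M a_m^{-s\ell}\Big(1+\frac{a_m^s-1}p\Big)^{Y_m},$$
$$G^s=\frac1{2\pi i}\int_\Gamma\hat R(\zeta)\,\frac{e^{1-\zeta}}{\zeta-1}\,d\zeta .$$
Here $\Gamma$ is the positively oriented boundary of the sector $|\arg\zeta|\le\pi/4$. The function $\hat R$ is rational, has real coefficients and has no pole on $\Gamma$. Thus $G^s$ is well defined and real.

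**Lemma 2.4** *Let $d_m=s(N_m-\ell)$ and $k=\max_m|d_m|$. Suppose that $\kappa\max_mN_m/M\le\epsilon\le1/25$.*

*(a) If $d_1\ge\dots\ge d_M\ge1$, then $EG^s=0$.*

*(b) If $k=0$, then $EG^s=1$ and $\operatorname{Var}G^s\le C\epsilon$.*

*(c) If $k\ge1$, then $E(G^s)^2\le\exp(Ck\log2k)$.*

*The constants do not depend on $K$.*

*Proof.* Put $d_{M+1}=0$. The binomial generating function gives
$$R(\zeta):=E\hat R(\zeta)=\prod_m a_m^{d_m}=(1-t_0\zeta)^{-d_1}\prod_{m=1}^M(1-t_m\zeta)^{d_m-d_{m+1}}.$$
In case (a), the exponents in the last product are nonnegative integers, and the one with $m=M$ is positive. So $R$ is holomorphic in the sector, grows at most polynomially, and vanishes at 1. Cauchy's formula gives $EG^s=R(1)=0$. In case (b), $R\equiv1$ and $EG^s=1$.

Since $1-p+p|1+(a-1)/p|^2=|a|^2+\kappa|a-1|^2$, we have
$$E|\hat R|^2=|R|^2\prod_m\big(1+\kappa|1-a_m^{-s}|^2\big)^{N_m}.$$
On $\Gamma$, $|1-t\zeta|^2\ge(1+t^2|\zeta|^2)/4$ for real $t$. With $y=|\zeta|/(M-\frac12)$, it follows that
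$$\sum_m|1-a_m^{-s}|^2\le\sum_{m\in\mathbb Z}\frac{4y^2}{1+(m-\frac12)^2y^2}=4\pi y\tanh\frac\pi y\le\frac{26|\zeta|}M .$$
Therefore $E|\hat R|^2\le|R|^2e^{26\epsilon|\zeta|}$. On $\Gamma$ we also have $|e^{1-\zeta}/(\zeta-1)|\le Ce^{-|\zeta|/\sqrt2}$, and $13\epsilon\le0.52<1/\sqrt2$.

In case (b), $E|\hat R-1|^2\le26\epsilon|\zeta|e^{26\epsilon|\zeta|}$. Minkowski's integral inequality then gives the variance bound.

For (c), the function $t\mapsto|1-t\zeta|$ is convex on $[-1,1]$, with values in $[1/\sqrt2,1+|\zeta|]$. Hence $\sum_m\big|\log|a_m|\big|\le\log\{2(1+|\zeta|)^2\}$, and $|R|\le2^k(1+|\zeta|)^{2k}$. Apply Minkowski's inequality again. □

**Definition 2.5** Put
$$\tau=21\kappa L,\qquad T=N\big(\sqrt{\kappa M/u}+K/p\big),\qquad \psi(y)=\max\{-T,\min(y,T)\}.$$
Let $A_j$ be the event that $\bar Z_{j-5}$ and $\bar Z_{j+5}$ round to the same integer $\ell_j$, and that $1\le\ell_j\le\min\{n,M/(50\kappa)\}$. On $A_j$, let $F_j$ be the event that
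$$Z(I)-\ell_j|I|\le|I|/10+6\ell_j\tau\quad\text{for every interval }I\subset B_j,$$
and put
$$H_j=\prod_{i\in\{1,3\}}\big(1-G^+_{j-i}\,G^-_{j-i-1}\,G^+_{j+i}\,G^-_{j+i+1}\big).$$
Each $G$ is computed from the indicated block at level $\ell_j$, with its points numbered toward $B_j$.

Let $\hat x$ be the first point of the leftmost block that maximizes $\bar Z_j$, or $0$ if nothing is observed. With $\hat w(x)=x-\hat x$, define
$$\hat\theta_j=\begin{cases}\displaystyle \ell_j\sum_{B_j}\hat w(x)+\psi\Big(H_j\sum_{B_j}\hat w(x)(Z_x-\ell_j)\Big)&\text{on }A_j\cap F_j,\\[2mm] \displaystyle\sum_{B_j}\hat w(x)Z_x&\text{otherwise,}\end{cases}$$
and $\hat\mu=\hat x+N^{-1}\sum_j\hat\theta_j$.

Thus a block that appears level is replaced by its integer height, and the term containing $H_j$ corrects for mistaken replacements. The test $F_j$ guards against a narrow peak inside $B_j$.

Put $\Lambda_j=\max(\lambda_{j-5},\lambda_{j+5})$ and $\epsilon_j=\kappa\Lambda_j/M$. Let $\mathcal R$ be the nonrandom set of noncentral $j$ for which both outer blocks are occupied and $\epsilon_j\le1/25$. For $j\in\mathcal R$, all frequencies in the nine inner blocks lie in $[1,\Lambda_j]$.

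**Lemma 2.6** *With probability at least $1-Ce^{-u}$, the following statements hold.*

*(a) $|\hat x-x^*|\le3D$.*

*(b) If $j$ is not central and $A_j$ occurs, then $j\in\mathcal R$ and $F_j$ occurs.*

*(c) If $j$ is central and $A_j\cap F_j$ occurs, then $W_j\sum_{B_j}|N_x-\ell_j|\le CN(\kappa L+u)$.*

*Proof.* We first show that, with the stated probability, for all integers $1\le\ell\le n$,
$$Z(I)-N(I)\le\frac{N(I)}{10\ell}+\ell\tau\qquad\text{for all intervals }I, \tag{2.3}$$
$$N(B)-Z(B)\le\frac{N(B)}{10\ell}+\ell\tau+2L\qquad\text{for all blocks }B, \tag{2.4}$$
$$N(I)-Z(I)\le\frac{N(I)}{10\ell}+\ell\tau+3\ell u\qquad\text{for }I=\{x\in B_j:N_x>\ell\},\ j\text{ central}. \tag{2.5}$$

Since $e^y\le1+y+y^2$ for $y\le1$, we have $E\exp\{(\xi-\frac1{10\ell})/(10\kappa\ell)\}\le1$. List the units in increasing order. A run of units violating (2.3) may be shortened to begin with an observed unit, which contributes at most $\kappa$. By Ville's inequality, a violation starting at a given unit has probability at most $pe^{-2L}$. Summing over the $N$ units and the $n$ levels gives at most $e^{-u}$.

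Similarly, $E\exp\{(-\xi-\frac1{10\ell})/(10\kappa\ell+1)\}\le1$. For fixed $I$ and $y>0$, therefore,
$$P\Big[N(I)-Z(I)>\frac{N(I)}{10\ell}+(10\kappa\ell+1)y\Big]\le e^{-y}.$$
Take $y=2L$ for (2.4) and $y=u+2\log\ell$ for (2.5), and use union bounds.

Now assume (2.3)–(2.5). As $\tau+2L\le M/100$, the case $\ell=1$ gives
$$|\bar Z_j-\lambda_j|\le\lambda_j/10+1/100\quad\text{for all }j.$$
So the block containing $\hat x$ has $\lambda_j\ge\lambda^*/2$, and Lemma 2.3 gives (a). On $A_j$ we also get $\Lambda_j\le2\ell_j$ and $\ell_j\le3\lambda^*$. This proves the first claim of (b).

Suppose that $A_j$ occurs. Write $\ell=\ell_j$ and $e^\pm=\sum_{B_j}(N_x-\ell)_\pm$ for the total excess and the total deficit.

Let $j$ be noncentral. If $e^+>0$, monotonicity gives an outer block $B$ with $e:=N(B)-\ell M\ge\max(M,e^+)$. By the rounding rule and (2.4),
$$e\le M/2+(M+e)/10+\ell\tau+M/100\le0.71e+\ell\tau.$$
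Hence $e^+\le4\ell\tau$ in every case. By (2.3), each interval $I\subset B_j$ satisfies
$$Z(I)-\ell|I|\le e^++(|I|+e^+)/10+\ell\tau\le|I|/10+6\ell\tau,$$
which is $F_j$.

Let $j$ be central, and suppose that $F_j$ occurs. The set $I$ in (2.5) is an interval with $|I|\le e^+$. So $e^+\le0.3e^++7\ell\tau+3\ell u$. If $e^->0$, unimodality gives an outer block $B$ with $e:=\ell M-N(B)\ge\max(M,e^-)$. Then (2.3) gives $e\le0.6M+\ell\tau$, so $e^-\le3\ell\tau$. Finally, $W_j\ell\le9D\cdot3\lambda^*=27N$, which proves (c). □

Call a nonrandom function $w$ *admissible* if $|w|\le W_j$ on $B_j$ for every $j$. Put $V=N^2(\kappa M+1)$ and
$$Q_j(w)=1_{A_j}H_j\sum_{B_j}w(x)(Z_x-\ell_j),\qquad \beta_j(w)=1_{A_j}\sum_{B_j}w(x)(N_x-\ell_j).$$

**Lemma 2.7** *If $w$ is admissible, then $EQ_j=E\beta_j$ for $j\in\mathcal R$, and*
$$\sum_{j\in\mathcal R}\Big(EQ_j^2+E\big[\beta_j^2e^{|\beta_j|/T}\big]\Big)\le CV.$$

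*Proof.* Condition on the outer blocks, and suppose that $A_j$ occurs with $\ell_j=\ell$. The nine inner blocks remain independent, so the conditional mean of $Q_j$ is $\beta_jEH_j$.

If $\beta_j\ne0$, then $s(N_x-\ell)\ge1$ for some $x\in B_j$ and some sign $s$. By monotonicity, on one side of $B_j$ the quantity $s(N_y-\ell)$ is at least 1 and does not decrease as $y$ moves away. Each product of four $G$'s in $H_j$ has a factor $G^s$ on that side. Lemma 2.4(a) gives $EH_j=1$, which proves the first claim.

Let $k$ be the maximum of $|N_x-\ell|$ over the inner blocks. Then $k\le n$, and each value of $k$ arises from at most two values of $\ell$. Conditionally,
$$|\beta_j|\le W_jMk,\qquad EQ_j^2\le W_j^2M^2(k^2+\epsilon_j)\,EH_j^2 .$$
By Lemma 2.4, $EH_j^2\le C\epsilon_j^2$ if $k=0$. Otherwise $EH_j^2\le\exp(Ck\log2k)$, with $C$ independent of $K$.

If $k\ge1$, monotonicity shows that one outer block, determined by $\ell$, has $|\lambda_i-\ell|\ge k$. Rounding to $\ell$ then requires $|\bar Z_i-\lambda_i|\ge k/2$. By Bernstein's inequality this has probability at most $2e^{-\gamma_j(k)}$, where
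$$\gamma_j(k)=\frac{Mk^2}{8(\kappa\Lambda_j+k/p)}.$$
Directly from this formula,
$$\gamma_j(k)\ge\min\Big(k^2,\frac{KLk}{16}\Big),\qquad\gamma_j(k)\ge\frac{Mpk}{16\Lambda_j},\qquad\gamma_j(k)\ge k\gamma_j(1), \tag{2.6}$$
$$e^{-\gamma_j(1)/2}\le e^{-1/(64\epsilon_j)}+e^{-M/32}\le C\epsilon_j^3+e^{-M/32}. \tag{2.7}$$

Since $\log2k\le L$ and $K$ is large, the first bound in (2.6) gives $k^2(1+EH_j^2)\le Ce^{\gamma_j(k)/4}$. The second, with (2.2) and $T\ge KN/p$, gives $|\beta_j|/T\le\gamma_j(k)/4$. We sum over $k$ using the third bound and (2.7). The $j$th term in the lemma is then at most
$$CW_j^2M^2\big(\epsilon_j^3+e^{-M/32}\big).$$

It remains to sum over $j$, using (2.1) and (2.2).

- For flat $j$, $W_j^2M^2\epsilon_j^3\le100N^2\kappa^3\lambda_j/M$. These terms total at most $100N^3\kappa^3/M^2\le100V$.
- For the other $j$, $W_j^2M^2\epsilon_j^3\le10N\kappa MW_j$. These total at most $CV$.
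- The exponential terms total at most $CnN^2M^2e^{-M/32}\le CN^2$, because $M\ge K\log n$. □

**Lemma 2.8** *Let $w$ be admissible, and put $S_j(w)=\sum_{B_j}w(x)(Z_x-N_x)$. With probability at least $1-Ce^{-u}$,*
$$\Big|\sum_{j\text{ not central}}1_{A_j^c}S_j\Big|+\sum_{j\text{ central}}|S_j|\le C\big(\sqrt{uV}+uN/p\big).$$

*Proof.* Each unit contributes at most $9N/p$ in absolute value, and $\operatorname{Var}S_j\le W_j^2\kappa M\lambda_j\le90V$. So Bernstein's inequality handles the central indices.

Split the other indices into their 11 residue classes modulo 11, and fix a class. Its events $A_j$ are independent of one another and of its sums $S_j$. By Bernstein's inequality, applied conditionally on these events, it suffices to show that
$$\sum_j1_{A_j^c}W_j^2\kappa M\lambda_j\le CV$$
with probability at least $1-e^{-u}$. By (2.2), the indices that are not flat contribute at most $CV$. The flat indices with $\lambda_j\ge1$ contribute at most $100V\sum1_{A_j^c}/\lambda_j$.

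Those with $\lambda_j>M/(50\kappa)$ satisfy $\sum1/\lambda_j\le(50\kappa/M)^2N/M\le2500$. The rest lie in $\mathcal R$. For them $P(A_j^c)\le4e^{-\gamma_j(1)}$, and $u/\lambda_j\le\gamma_j(1)/2$ by (2.6). Summing over these indices and using (2.7), we obtain
$$\log E\exp\Big(u\sum\frac{1_{A_j^c}}{\lambda_j}\Big)\le4u\sum\frac{e^{-\gamma_j(1)/2}}{\lambda_j}\le Cu\sum\Big(\frac{\kappa^2\lambda_j}{M^2}+e^{-M/32}\Big)\le Cu.$$
Markov's inequality completes the proof. □

**Theorem 2.9** *Under the assumptions of this subsection, every population in $\mathcal U_N$ satisfies*
$$P\Big[|\hat\mu-\mu|>C\big(\sqrt{u\kappa M}+u/p+\kappa L\big)\Big]\le Ce^{-u}.$$

*Proof.* The functions $w_1(x)=x-x^*$ and $w_0(x)=3D$ are admissible. On the event of Lemma 2.6 we have $\hat w=w_1+\theta w_0$ with $|\theta|\le1$, and $|\hat w|\le W_j$ on $B_j$. On that event,
$$N(\hat\mu-\mu)=\sum_{j\text{ not central}}1_{A_j^c}S_j(\hat w)+\sum_{j\in\mathcal R}\big\{\psi(Q_j(\hat w))-\beta_j(\hat w)\big\}+\text{(11 central terms)}.$$
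By Lemma 2.6(c), each central term either equals $S_j(\hat w)$ or is at most $T+CN(\kappa L+u)$ in absolute value. Since $S_j$ is linear, Lemma 2.8 for $w_0$ and $w_1$ controls all the terms involving $S_j$.

For the middle sum, put $\chi(y)=\min(T,y^2/T)$. For $|\theta|\le1$,
$$|\psi(y+\theta z)-\psi(y)-\theta\psi(z)|\le12\{\chi(y)+\chi(z)\}.$$
Indeed, the left side vanishes when $|y|,|z|\le T/2$, and it never exceeds $3T$. So the absolute value of the middle sum is at most
$$\sum_{w\in\{w_0,w_1\}}\Big(\Big|\sum_{\mathcal R}\{\psi(Q_j(w))-\beta_j(w)\}\Big|+12\sum_{\mathcal R}\chi(Q_j(w))\Big).$$

Windows in one residue class modulo 11 are disjoint. Lemma 2.7 and Proposition A.2, applied to each class, bound this expression by $C(V/T+uT)$ with probability at least $1-Ce^{-u}$. Finally, each of $\sqrt{uV}$, $V/T$ and $uT$ is at most $CN(\sqrt{u\kappa M}+u/p)$. □

### 2.2 Main Result

We return to a sample of fixed size $n$ drawn without replacement.

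**Theorem 2.10** *For all $1\le n<N$ and $u\ge1$ there is an estimator $\hat\mu$, depending only on the sample values and on $N$ and $u$, such that*
$$\sup_{\mathcal U_N}P\big[|\hat\mu-\mu|>CN(\sqrt u\,\Delta^{5/6}+u/n)\big]\le e^{-u}.$$

*Proof.* If $u>c_0n$, use $\bar X$, whose error is at most $N$.

Otherwise, draw an independent $\nu\sim\mathrm{Bin}(N,p)$. The first $\nu$ units of a random ordering of the population form a sample of the kind used in Section 2.1. By Proposition A.1, our sample contains them with probability at least $1-e^{-u}$. Use the estimator of Definition 2.5 in that case, and $\bar X$ otherwise. Theorem 2.9 then bounds the error, with failure probability $Ce^{-u}$.

We have $\sqrt{u\kappa L/p}\le u/p+\kappa L$ and $\kappa u\le u/p$. Also $\kappa\log n\le CN^{1/6}\kappa^{5/6}$, because $N/\kappa\ge n/16$. So the error bound is at most
$$C\big(\sqrt u\,N^{1/6}\kappa^{5/6}+u/p\big).$$
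Substitute $\kappa=16(N\Delta+u/n)$, and note that $\sqrt u\,N^{1/6}(u/n)^{5/6}\le uN/n$. This gives the stated width.

Replacing the estimator by its conditional median given the sample removes the randomization and at most doubles the failure probability. Increasing $u$ by an absolute constant then removes the factor in front of $e^{-u}$. □

**Theorem 2.11** *Let $u\ge\log20$.*

*(a) If $N-n\ge500\sqrt N$ and $2\le J\le N$, then*
$$\varepsilon^*(N,n,J,u)\ge c\,\min(u,J,\Delta^{-1/3})^{1/2}\,\min(J\Delta^{1/2},N\Delta^{5/6}).$$

*(b) If $n\le N/2$ and $u\le n$, then $\varepsilon^*(N,n,N,u)\ge cNu/n$.*

*Proof.* (a) In this proof let $p=n/N$, $\kappa=(1-p)/p=N\Delta$ and $\rho=\Delta^{-1/3}$. The hypothesis gives $N/\rho^2\ge\{(N-n)^2/N\}^{1/3}\ge60$. Put $J_0=\min\{J,N/(30\rho)\}$, so that $J_0\ge\min(J,2\rho)\ge2$. Define
$$r=\min(\lfloor J_0/2\rfloor,\lfloor\rho\rfloor),\quad d=\Big\lfloor\frac{J_0}{2r}\Big\rfloor,\quad b=rd,\quad h=\Big\lfloor\frac N{4b}\Big\rfloor,\quad t=\Big\lfloor\sqrt{\frac{\kappa h}{200d}}\Big\rfloor .$$
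Then $J_0/4\le b\le J_0/2$ and $h\ge N/(8b)$, so $\kappa h/d\ge N^2r/(8\rho^3b^2)$.

If $r=\lfloor\rho\rfloor$, this is at least 225, because $b\le N/(60\rho)$. Otherwise $d=1$ and $b=r\le\rho$, and it is at least 450. Thus $t\ge1$. Since $r^3\kappa\le N$, we also have $r^2t^2\le Nh/(200b)\le h^2$.

Divide $\{1,\dots,2b\}$ into $2r$ consecutive cells of width $d$. Give each point of cell $i$ the frequency $h+(2r-i)t$. For each $i\le r$, choose either cell $i$ or cell $i+r$ by an independent fair coin, and raise its frequencies by $t$. This uses $2b(h+rt)\le N$ units. Give all remaining units the value 1.

Every resulting population has nonincreasing frequencies on $1,2,\dots$ and belongs to $\mathcal U_{N,J}$. Changing one coin changes $\mu$ by $a=dtb/N$, and
$$a\sqrt r\ge c\,\frac bN\sqrt{\kappa bh}\ge cJ_0\sqrt\Delta. \tag{2.8}$$

Now observe each unit independently with probability $p$. By Proposition A.3, the two possible laws of the counts in the $i$th pair of cells have total variation distance at most $\sqrt{2dt^2/(\kappa h)}\le1/10$. They therefore share a common component of weight $9/10$. Call coin $i$ *hidden* when this component is used. Given the counts and the set of hidden coins, those coins are independent and fair, and are independent of the other coins.

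By Markov's inequality, the number $r'$ of hidden coins is at least $r/2$ with probability at least $4/5$. At least $n$ units are observed with probability at least $1/2$, since an integer mean of a binomial law is a median (Jogdeo & Samuels, 1968). Given the latter event, a random subsample of size $n$ is a simple random sample, and we apply any proposed estimator to it. Both events hold with probability at least $3/10$.

Split the hidden coins into $g=\min\{r',\max(1,\lfloor u/3\rfloor)\}$ groups of nearly equal size. A sum of $m$ fair signs is at least $c\sqrt m$ with probability at least $1/4$. So the sum of all hidden signs is at least $c\sqrt{gr'}$ with probability at least $4^{-g}$.

By symmetry, any estimate errs by at least $ca\sqrt{gr'}$ with conditional probability at least $4^{-g}$. We have $0.3\cdot4^{-g}>e^{-u}$ and $g\ge c\min(u,J,\rho)$. Together with (2.8), this proves (a).

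(b) Compare $\{1,\dots,N\}$ with its translate by $s=\lfloor2uN/(11n)\rfloor\ge1$. Each sample lying in their common part has the same probability under both populations. The total probability of these samples is at least
$$(1-2s/N)^n\ge e^{-8u/11}>2e^{-u}.$$
The two means differ by $s$, so $\varepsilon^*\ge s/2$. □

**Corollary 2.12** *If $n\le N/2$ and $\log20\le u\le n$, then, with absolute implied constants,*
$$\varepsilon^*(N,n,N,u)\asymp N\Big(\frac{\sqrt u}{n^{5/6}}+\frac un\Big).$$

*Proof.* Theorem 2.10 gives the upper bound. If $N\ge10^6$ and $u\le\Delta^{-1/3}$, combine the two parts of Theorem 2.11. Otherwise $\sqrt u\,n^{-5/6}\le10u/n$, and part (b) suffices. □

**Corollary 2.13** *Fix $u\ge\log20$. If $N\ge10^9$, $n\le N-N^{4/5}$ and $2\le J\le N$, then*
$$\varepsilon^*(N,n,J,u)\asymp\min\{J\Delta^{1/2},N\Delta^{5/6}\},$$
*with constants depending only on $u$.*

*Proof.* In this range $1/n\le2\Delta^{5/6}$ and $N-n\ge500\sqrt N$. Use (1.2), Theorem 2.10 and Theorem 2.11(a). □

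**Remark 2.14** Unimodality cannot be weakened to the absence of gaps in the support. For $n\le N/201$, repeat the proof of Theorem 2.11(a) with initial frequency 1 in every cell, $t=1$, $d=\lfloor\kappa/200\rfloor$ and $r=\lfloor N/(3d)\rfloor$. The populations have no gaps, and the lower bound becomes $cN\sqrt\Delta$.

The last corollary gives a single interval that also adapts to an unknown variance.

**Corollary 2.15** *For $2\le n<N$ and $u\ge1$ there is a confidence interval, computed from the sample, $N$ and $u$, that has coverage at least $1-e^{-u}$ throughout $\mathcal U_N$ and expected length at most*
$$C\min\big\{\sigma\sqrt{u/n}+Nu^2/n^2,\ N(\sqrt u\,\Delta^{5/6}+u/n)\big\}.$$

*Proof.* Put $v=u+3$. Let $R$ and $R'$ be the population and sample ranges, and let $\hat\sigma^2$ be the sample variance with divisor $n$. Theorem 4.3 of Bardenet and Maillard (2015) implies that, for any finite population,
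$$|\bar X-\mu|\le\hat\sigma\sqrt{2v/n}+5Rv/n$$
with probability at least $1-10e^{-v}$.

Our support has no gaps, and any $k$ given units are all missed with probability at most $e^{-kn/N}$. Hence $R\le R'+2vN/n$ with probability at least $1-2e^{-v}$. Substitute this bound for $R$, and intersect the resulting interval with that of Theorem 2.10 at level $v$.

For the length, use $E\hat\sigma\le\sigma$, $R'\le R$ and $N\sigma^2\ge R^3/12$. The last inequality gives
$$Rv/n\le C\big(\sigma\sqrt{v/n}\big)^{2/3}\big(Nv^2/n^2\big)^{1/3}\le C\big(\sigma\sqrt{v/n}+Nv^2/n^2\big).\qquad\square$$

## 3. An Application

Becnel et al. (2013) considered heights recorded to the nearest inch, with $N=4000$, $n=100$ and $J=19$. Here $N\Delta^{1/3}$ is about 855, so the first term of (1.4) is much the smaller. Our bound offers no improvement on the sample mean in that setting. The gain arises when there are many values and few units at each.

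Serial numbers provide such populations. Suppose that $N$ items were made in batches of unknown sizes $m_1,m_2,\dots$, and were numbered $1,2,\dots$ within each batch. A sampled item shows its number but not its batch. We wish to estimate
$$q=\sum_i\frac{m_i^2}{N^2}=\frac{2\mu-1}N,$$
the probability that two independently chosen items come from the same batch. How many items must be sampled to determine $q$ to within $\eta$, with 95% confidence, whatever the batch sizes? Let $\eta$ be small and $N\ge\eta^{-3}$.

One solution is to average $(2X_i-1)/N$. This is the sampling estimator of the second frequency moment in Alon, Matias and Szegedy (1999). With a single batch and $n\le N/2$, its standard deviation has order $n^{-1/2}$, so it needs
$$n\asymp\eta^{-2}. \tag{3.1}$$

The frequencies of the serial numbers are nonincreasing, so Theorem 2.10 applies with no further assumption. The populations in the proof of Theorem 2.11(a) are also of this form, with their layers as the batches. The necessary and sufficient sample size is therefore
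$$n\asymp\eta^{-6/5}. \tag{3.2}$$

## Appendix

We use two classical inequalities.

- *Bernstein's inequality.* If $S$ is a sum of independent centered variables bounded in absolute value by $B$, then $P[|S|\ge y]\le2\exp\{-y^2/(2\operatorname{Var}S+2By/3)\}$.
- *Ville's inequality.* A nonnegative supermartingale started at 1 ever reaches $e^y$ with probability at most $e^{-y}$.

**Proposition A.1** *With the parameters of Section 2.1, if $\nu\sim\mathrm{Bin}(N,p)$, then $P[\nu>n]\le e^{-u}$.*

*Proof.* If $n\le3N/4$, then $Np\le n/4$, and $P[\nu\ge n]\le(e/4)^n\le e^{-u}$. Otherwise $\kappa\le7$, so $N(1-p)\ge n\kappa/8=2(N-n+u)$. Markov's inequality applied to $e^{-(N-\nu)}$ gives
$$P[\nu\ge n]\le\exp\{N-n-(1-e^{-1})N(1-p)\}\le e^{-u}.\qquad\square$$

**Proposition A.2** *Let $(Q_j,\beta_j)$ be finitely many independent pairs with $EQ_j=E\beta_j$. Suppose that $\sum_j(EQ_j^2+E[\beta_j^2e^{|\beta_j|/T}])\le V'$. Then, with probability at least $1-5e^{-u}$,*
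$$\Big|\sum_j\{\psi(Q_j)-\beta_j\}\Big|+\sum_j\chi(Q_j)\le5V'/T+3uT.$$

*Proof.* Use $|\psi(y)-y|\le y^2/T$, the bound $e^y\le1+y+y^2$ for $y\le1$, and the bound $e^y\le1+y+y^2e^{|y|}$ for all $y$. These give
$$\log Ee^{\pm(\psi(Q_j)-EQ_j)/T}\le\frac{2EQ_j^2}{T^2},\qquad\log Ee^{\chi(Q_j)/T}\le\frac{2EQ_j^2}{T^2},$$
$$\log Ee^{\pm(\beta_j-E\beta_j)/T}\le\frac{E[\beta_j^2e^{|\beta_j|/T}]}{T^2}.$$
Sum over $j$ and apply Markov's inequality five times. □

**Proposition A.3** *Let $\kappa=(1-p)/p$. Consider two products of $m$ binomial laws with success probability $p$. Suppose that their size parameters are all at least $h\ge1$, and differ by at most $t$ in each coordinate. Then their total variation distance is at most $t\sqrt{m/(\kappa h)}$.*

*Proof.* The likelihood ratio of $\mathrm{Bin}(k-1,p)$ to $\mathrm{Bin}(k,p)$ is $(k-Y)/\{k(1-p)\}$. Its variance under the latter law is $1/(\kappa k)$. This variance bounds the squared Hellinger distance $\sum(\sqrt P-\sqrt Q)^2$.

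By the triangle inequality, the Hellinger distance in each coordinate is at most $t/\sqrt{\kappa h}$. Its square is subadditive over products, and the Hellinger distance dominates the total variation distance. □
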